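\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}

\title[Sequence length for pedigree reconstruction]
{Reconstructing pedigrees: How long must the sequences be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Counting pedigrees gives a lower bound on the length of the sequences
from which a pedigree can be reconstructed. We ask whether any process
of inheritance, however carefully designed, attains such a bound. We
answer this for the ancestors of a randomly mating population of
constant size $n$, followed back for $d$ generations, when
$d-\log_2\log_2 n\to\infty$ and $d=n^{o(1)}$. Exact reconstruction has
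a sharp threshold at
\[
\max\{\gamma d/\rho,\ (\ln n)/\theta\}\,\log_2 n
\]
bits per individual. Here $\gamma\approx0.797$ is the proportion of a
past generation with living descendants, $\theta=-\ln(4\gamma(1-\gamma))$,
and $\rho<0.72$ is the density of disjoint lines of descent, for which
we prove a variational formula. Below the threshold every process fails
with high probability. Above it, a Markov process based on hashing
succeeds with high probability, using an exhaustive search.
\end{abstract}

\maketitle

\section{Introduction}

Whatever the genomes of a population record about its past has been
handed down through individuals, each of whom carried a sequence of
limited length. A pedigree gains new vertices with every generation,
so sequences of a given length can describe only a limited part of it.

Steel and Hein \cite{sh} made this precise by comparing the number of
pedigrees with the number of possible data sets. For $d$ generations of
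a population of size $n$, they found that about $(d/3)\log_2 n$
segregating sites are needed. Thatte and Steel \cite{ts} raised this to
about $(d/2)\log_2 n$ sites, that is, $d\log_2 n$ bits per individual.
Thatte \cite{t1} showed that better enumeration cannot improve the bound
by more than a constant factor.

The paper \cite{ts} also designs processes of inheritance under which
reconstruction is possible. In the simplest of them, a child's label
contains the labels of both parents and one new symbol, so that labels
double in length at each generation. Later positive results concern
more realistic processes. Thatte \cite{t2} obtained partial
identifiability under recombination and mutation. Kim, Mossel,
Ramnarayan and Turner \cite{kmrt} recover, in polynomial time, most of
a random pedigree of small logarithmic depth in a growing monogamous
population, from logarithmically many blocks over a very large alphabet
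(see also \cite{mv}). We know of no earlier process that gives exact
reconstruction at a length comparable to the counting bound.

In this paper we join the two halves of \cite{ts} and ask for the
shortest sequences with which \emph{any} process allows reconstruction.
The difficulty is that an individual sees only its parents' sequences.
It does not know which of its relatives will leave descendants, or
which of its ancestors are already being recorded by others.

We determine the answer for a randomly mating population, to first
order, when $d-\log_2\log_2 n\to\infty$ and $d=n^{o(1)}$
(Theorem~\ref{thm-main}). It is set by two bottlenecks. First, all
information about the distant past travels through a set of about
$\rho n$ individuals, and the constant $\rho$ is found in
Theorem~\ref{thm-flow}. Secondly, some extant individual has about
$(\ln n)/\theta$ ancestors who are ancestors of no other extant
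individual, and must record them unaided. For $d=n^{o(1)}$, it follows
that the counting bound has the right order when $d$ is at least of
order $\log n$, and is too small by an unbounded factor when
$d\to\infty$ and $d=o(\log n)$. The upper bound comes from
Theorem~\ref{thm-hash}, which applies to any distribution on pedigrees
with discrete generations.

Several of the methods are borrowed. Random functions at the vertices,
analysed by a union bound over cuts, come from the network coding
theorem of Ahlswede, Cai, Li and Yeung \cite{acly}. In our setting the
network is unknown and is itself the message. Inference of a network
from coded packets has been studied in \cite{jfd,yjc}. The proof of
Theorem~\ref{thm-flow} uses the adaptive interpolation of Barbier and
Macris \cite{bm}, with a perturbation like the one used for sparse
random matrices in \cite{ceghr}. For a single generation, that theorem
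is a matching problem of the kind solved by Karp and Sipser \cite{ks}.
The constant $\gamma$ is familiar from \cite{chang,dmz}.

\section{Definitions and preliminaries}

We use the terminology of \cite{ts}, with arcs directed from parent to
child. We write $\log$ for $\log_2$ and $[M]$ for $\{1,\ldots,M\}$.
Limits are taken as $n\to\infty$, and `with high probability' means
with probability tending to $1$.

A \emph{simple pedigree} of depth $d$ has generations $0,\ldots,d$.
Each vertex of generation $t<d$ has a father and a mother in generation
$t+1$. Generation $0$ is the labelled set $X_0$ of \emph{extant}
individuals, and generation $d$ consists of the \emph{founders}. An
isomorphism must fix each element of $X_0$, and need not respect sex. A
simple pedigree is \emph{ancestral} if every vertex has a directed path
to $X_0$.

For a set $C$ of vertices of an ancestral pedigree $Q$, let $D_Q(C)$ be
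the set of vertices all of whose directed paths to $X_0$ meet $C$. Thus
$C\subseteq D_Q(C)$. The \emph{load} of $Q$ is
\[
\kappa(Q)=\max_{C\neq\emptyset}\frac{|D_Q(C)|}{|C|}.
\]

Our random model is the Wright--Fisher population with two sexes. Let
$n$ be even, and let each of $X_0,\ldots,X_d$ consist of $n/2$ males
and $n/2$ females. Each member of $X_t$, for $t<d$, chooses a father
and a mother uniformly from $X_{t+1}$, all choices being independent.
Individuals without extant descendants do not affect the data. The
object to be reconstructed is therefore the pedigree $\mathcal P$
induced by the set $A$ consisting of $X_0$ and its ancestors. Throughout,
$d=d(n)\geq1$ and
\begin{equation}\label{eq-depth}
\ln d=o(\ln n).
\end{equation}

A \emph{process} with finite state space $S$ gives each founder $v$ a
state $\phi_v(\omega)$, and each other vertex $v$ a state
$\phi_v(a,b,\omega)$. Here $a$ and $b$ are the states of the father and
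mother of $v$, and $\omega$ is a source of randomness independent of
the pedigree. A state represents an individual's whole sequence, and
the \emph{length} of the process is $L=\log|S|$. A sequence of $s$
nucleotides has length $2s$. The process may depend on $n$ and $d$.

A process is \emph{symmetric Markov} if the founders' states are
independent and identically distributed, and each child's state is
drawn, using fresh randomness, from a distribution that depends only on
the unordered pair of its parents' states. A \emph{rule} maps the
extant states to a pedigree. It \emph{succeeds} if this pedigree is
isomorphic to the true one.

We use two standard inequalities \cite[Chapters 3 and 6]{blm}. Suppose
that $Z$ is a function of $N$ independent variables, and that changing
one variable changes $Z$ by at most $c$. Then
$\operatorname{Var}Z\leq Nc^2$ and
$\pp(|Z-\ee Z|\geq u)\leq2\exp(-2u^2/(Nc^2))$.

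\subsection{Counting ancestors}

Let $g(z)=1-e^{-2z}$, let $\gamma=0.7968\ldots$ be its positive fixed
point, and put
\[
\theta=-\ln\bigl(4\gamma(1-\gamma)\bigr)=0.434\ldots.
\]
Let $\gamma_0=1$ and $\gamma_{t+1}=g(\gamma_t)$. Since $0<g'<3/4$ on
$[1/2,1]$, we have $0\leq\gamma_t-\gamma\leq(3/4)^t$.

For a set $C$ of individuals, let $B(C)$ be the set of individuals
having a directed path to $X_0$ that avoids $C$. Then $B(\emptyset)=A$,
and $D_{\mathcal P}(C)=A\setminus B(C)$ for $C\subseteq A$. Write
$B_t=B(C)\cap X_t$ and $b_t=|B_t|/n$. The set $B_{t+1}$ consists of the
parents of $B_t$ that are not in $C$. We call $t<d$
\emph{$\xi$-irregular for $C$} if, for one of the sexes, the proportion
of that sex in $X_{t+1}$ having a child in $B_t$ differs from $g(b_t)$
by more than $\xi$.

\begin{lem}\label{lem-reg}
Let $n$ be large, let $\xi\geq n^{-1/4}$, and fix $C$.
\begin{enumerate}
\item[(i)] The probability that at least $J$ generations are
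$\xi$-irregular for $C$ is at most $(de^{-\xi^2n/10})^J$.
\item[(ii)] Suppose that no generation is $\xi$-irregular for $C$, and
that $\eta=4\xi+8|C|/n\leq1/4$. Then for $1\leq t\leq d$, the
proportion of each sex of $X_t$ lying in $B(C)$ is within $\eta$ of
$\gamma_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the choices made in generations $0,\ldots,t-1$, which
determine $B_t$. Each proportion in the definition has mean
$1-(1-2/n)^{|B_t|}=g(b_t)+O(1/n)$. It depends on at most $n$ choices,
each of which affects it by at most $2/n$. So $t$ is irregular with
conditional probability at most $4e^{-\xi^2n/8}\leq e^{-\xi^2n/10}$.
A union bound over sets of $J$ generations gives (i).

For (ii), note that $|b_0-\gamma_0|\leq\eta$. If
$|b_t-\gamma_t|\leq\eta$ then $b_t\geq1/2$, so both proportions in
generation $t+1$ are within $\frac34\eta+\xi+2|C|/n=\eta$ of
$\gamma_{t+1}$.
\end{proof}

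Taking $C=\emptyset$ and $\xi=n^{-1/4}$, we see that with high
probability
\begin{equation}\label{eq-A}
|A|=\gamma nd+O(n).
\end{equation}

\subsection{Disjoint lines of descent}

Let $\Phi_R$ be the largest number of vertex-disjoint directed paths
from $X_R$ to $X_0$. By Menger's theorem, it is also the least size of
a set that meets all such paths. Define functions on $[0,1]$ by
$V_0(a)=a$ and
\begin{equation}\label{eq-V}
V_R(a)=\min_{0\leq m\leq1}
\bigl\{a(1-m)^2+V_{R-1}(1-e^{-2am})\bigr\}.
\end{equation}
Taking $m=0$ gives $V_1\leq V_0$, and so $V_R\leq V_{R-1}$ by
induction. Put $\rho=\lim_R V_R(1)$. Equivalently,
\begin{equation}\label{eq-rho}
\rho=\inf\Bigl\{a_R+\sum_{t=1}^R a_{t-1}(1-m_t)^2\Bigr\},
\qquad a_0=1,\quad a_t=1-e^{-2a_{t-1}m_t},
\end{equation}
where the infimum is over all $R$ and all $m_1,\ldots,m_R\in[0,1]$.

The expression $a(1-m)^2+1-e^{-2am}$ increases with $a$, and for
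$a\leq1/2$ it is at least $a+am^2(1-2a)\geq a$. By induction,
$V_R(a)\geq\min\{a,1/2\}$. Hence $\rho\geq1/2$. In
Section~\ref{sec-example} we show that $\rho<0.72$.

\begin{thm}\label{thm-flow}
If $1\leq R=o(n^{1/9})$, then $\Phi_R/n-V_R(1)\to0$ in probability. In
particular, if also $R\to\infty$, then $\Phi_R/n\to\rho$ in
probability.
\end{thm}

\begin{proof}
Let $U$ contain each member of $X_0$ independently with probability
$a$. Let $nv_R(a)$ be the expected largest number of disjoint paths
from $X_R$ to $U$, so that $v_0=V_0$. Put $\zeta=(R/n)^{1/8}$. We shall
prove that, uniformly in $a$,
\begin{equation}\label{eq-step}
v_R(a)=\min_{0\leq m\leq1}
\bigl\{a(1-m)^2+v_{R-1}(1-e^{-2am})\bigr\}+O(\zeta).
\end{equation}
The errors add under iteration, so $v_R(1)=V_R(1)+O(R\zeta)=V_R(1)+o(1)$.
Changing one choice of parent changes $\Phi_R$ by at most $1$. Thus
$\operatorname{Var}\Phi_R=O(Rn)$, and the theorem follows.

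\emph{Step 1: an interpolation.} Replace $X_0$ by a random set of
\emph{probes}. There are Poisson$(sn)$ \emph{double} probes, each of
which chooses a father and a mother uniformly in $X_1$. For each
$v\in X_1$ there are also Poisson$(\lambda)$ \emph{single} probes,
whose only parent is $v$. Let $r$ be the largest number of disjoint
paths from $X_R$ to the probes, and let $G(s,\lambda)=\ee r/n$. Adding
a probe increases $r$ by $0$ or $1$, so
\[
G(a,0)=v_R(a)+O(n^{-1/2}),\qquad
G(0,\lambda)=v_{R-1}(1-e^{-\lambda}).
\]

Call $v\in X_1$ \emph{blocked} if an extra single probe at $v$ would
leave $r$ unchanged. A path to a double probe uses only one of its two
arcs. Hence an extra double probe leaves $r$ unchanged exactly when
both its parents are blocked. In any directed graph, the largest number
of disjoint paths from a fixed set to a set $U$ is a submodular
function of $U$, being the rank function of a matroid \cite{mason,perfect}.
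So a blocked vertex stays blocked when probes are added.

Let $x$ and $x'$ be the proportions of the males and of the females of
$X_1$ that are blocked. By symmetry they have the same mean
$\mu(s,\lambda)$, which is smooth and non-decreasing in $\lambda$. Let
$\psi(s,\lambda)$ be their covariance. Differentiating the Poisson
weights gives
\begin{equation}\label{eq-deriv}
\frac{\partial G}{\partial\lambda}=1-\mu,\qquad
\frac{\partial G}{\partial s}=1-\ee(xx')=1-\mu^2-\psi.
\end{equation}

\emph{Step 2: the covariance is small on average.} Let $s\leq1$,
$\lambda\leq3$ and $\delta=\zeta^2$. Add a further Poisson$(\delta)$
single probes at each male of $X_1$, and let $\Delta$ be the increase
in $r$. Write $\mathcal F$ for the configuration before this addition.
Submodularity gives
\[
\ee(\Delta\mid\mathcal F)\leq\frac{\delta n}{2}(1-x),\qquad
\ee\Delta\geq\frac{\delta n}{2}\bigl(1-\mu(s,\lambda+\delta)\bigr).
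\]
For the second inequality, add the probes gradually, and note that the
expected blocked proportion never exceeds $\mu(s,\lambda+\delta)$.
Thus $Y=1-2\ee(\Delta\mid\mathcal F)/(\delta n)$ satisfies $Y\geq x$
and $\ee Y\leq\mu(s,\lambda+\delta)$.

Both before and after the addition, $r$ has variance $O(Rn)$. Indeed,
given the number of probes of each kind, $r$ changes by at most $1$
with each choice of parent, and its conditional mean changes by at most
$1$ with each extra probe. So the standard deviation of $Y$ is
$O(\zeta^4/\delta)=O(\zeta^2)$. Since $0\leq x'\leq1$,
\[
|\psi|=|\ee((x-\mu)x')|\leq\ee(x-\mu)_+
\leq\mu(s,\lambda+\delta)-\mu(s,\lambda)+O(\zeta^2).
\]
As $0\leq\mu\leq1$, integration gives
\begin{equation}\label{eq-cov}
\int_0^3|\psi(s,\lambda)|\,d\lambda=O(\zeta^2).
\end{equation}

\emph{Step 3: two choices of path.} We may assume $a>0$. Take
$z\in[0,\zeta]$ and a continuous function $m:[0,a]\to[0,1]$ with mean
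value $\bar m$. Put $\lambda(s)=z+2\int_s^a m(u)\,du$, which lies in
$[0,3]$. By \eqref{eq-deriv},
\begin{equation}\label{eq-path}
G(a,z)=G(0,z+2a\bar m)
+\int_0^a\bigl[(1-m)^2-(\mu-m)^2-\psi\bigr]\,ds,
\end{equation}
where $\mu$ and $\psi$ are evaluated at $(s,\lambda(s))$. Replacing $z$
by $0$ in the two values of $G$ changes each by at most $\zeta$.

First take $m$ constant, discard the term $-(\mu-m)^2$, and average
over $z$. By \eqref{eq-cov}, $\psi$ contributes $O(\zeta)$. This proves
the upper bound in \eqref{eq-step}.

Next let $\lambda_z$ solve $\lambda'=-2\mu(s,\lambda)$ with
$\lambda(a)=z$, and take $m(s)=\mu(s,\lambda_z(s))$. The term
$(\mu-m)^2$ now vanishes. Since $\mu$ is non-decreasing in $\lambda$,
we have $\lambda_{z'}(s)-\lambda_z(s)\geq z'-z$ whenever $z'>z$ and
$s\leq a$. Hence
\[
\int_0^\zeta|\psi(s,\lambda_z(s))|\,dz
\leq\int_0^3|\psi(s,\lambda)|\,d\lambda=O(\zeta^2).
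\]
So for some $z$, the contribution of $\psi$ to \eqref{eq-path} is again
$O(\zeta)$. Finally, $\int_0^a(1-m)^2\,ds\geq a(1-\bar m)^2$ by
convexity. This proves the lower bound in \eqref{eq-step}.
\end{proof}

\section{Pedigree reconstruction}

Put
\[
\kappa^*=\max\Bigl\{\frac{\gamma d}{\rho},\ \frac{\ln n}{\theta}\Bigr\}.
\]
Our main result is the following.

\begin{thm}\label{thm-main}
Suppose that $d-\log\log n\to\infty$ and $\ln d=o(\ln n)$, and fix
$\varepsilon>0$. Let $\mathcal P$ be the ancestral pedigree of the
Wright--Fisher population.
\begin{enumerate}
\item[(i)] For every process of length at most
$(1-\varepsilon)\kappa^*\log n$ and every rule, the probability of
success tends to $0$.
\item[(ii)] There are a symmetric Markov process of length at most
$(1+\varepsilon)\kappa^*\log n$ and a rule for which the probability of
success tends to $1$.
\end{enumerate}
\end{thm}

Part (i) follows from the next two propositions, one for each term of
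$\kappa^*$. Part (ii) is completed in Section~\ref{sec-hash}.

\subsection{Two negative results}

\begin{prop}\label{prop-deep}
Assume \eqref{eq-depth} and $d\to\infty$. If
$L\leq(1-\varepsilon)(\gamma d/\rho)\log n$, then the probability of
success tends to $0$.
\end{prop}

\begin{proof}
Let $K=\lfloor\sqrt d\rfloor$. Condition on $\omega$ and on the choices
made in generations $0,\ldots,K-1$. By Theorem~\ref{thm-flow}, with
high probability there is a set $C$ of at most $(\rho+o(1))n$ vertices
meeting all paths from $X_K$ to $X_0$. The extant states are then a
function of the states on $C$. So the rule has at most $|S|^{|C|}$
possible outputs.

Let $Q$ be an output, with generation sizes $n_0,\ldots,n_d\leq n$, and
put $N=n_K+\cdots+n_{d-1}$. An isomorphism from $Q$ to $\mathcal P$
places the vertices of $Q$ in the population in one of at most
$n^{N+Kn}$ ways. Each placement prescribes both parents of $N$
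individuals whose choices have not been conditioned on. Thus the
conditional probability that $\mathcal P\cong Q$ is at most
\[
n^{N+Kn}(2/n)^{2N}\leq4^{nd}\,n^{Kn-N}.
\]
By \eqref{eq-A}, outputs with $N<(\gamma-o(1))nd$ contribute $o(1)$ to
the probability of success. That probability is therefore at most
\[
o(1)+|S|^{(\rho+o(1))n}\,n^{-(\gamma-o(1))nd}=o(1).\qedhere
\]
\end{proof}

\begin{prop}\label{prop-local}
Assume \eqref{eq-depth}. The probability of success tends to $0$ in
each of the following cases.
\begin{enumerate}
\item[(a)] $d-\log\log n\to\infty$ and
$L\leq(1-\varepsilon)\theta^{-1}\ln n\,\log n$.
\item[(b)] $L\leq(1-\varepsilon)(2^h-1)\log n$, where
$h=\min\{d,\lfloor\log\log n\rfloor-4\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $k\geq1$ and $h\leq d$, with $2^h=O(\log n)$. For $x\in X_0$, let
$E_x$ be the event that $D_{\mathcal P}(\{x\})$ has at least $k$
vertices and lies in generations $0,\ldots,h-1$.

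\emph{Step 1: the cost of private ancestors.} We show that
\begin{equation}\label{eq-private}
\pp(\text{success, and some }E_x\text{ occurs})
\leq|S|\,(4^{h+1}/n)^k.
\end{equation}
Fix $x$. Condition on $\omega$ and on the pedigree $\mathcal P'$ of
$X_0\setminus\{x\}$, as a subgraph of the population. The choices of
individuals outside $\mathcal P'$ remain independent and uniform. Only
one extant state is undetermined, so there are at most $|S|$ outputs.

Let $Q$ be an output for which $D=D_Q(\{x\})$ has $j\geq k$ vertices,
all in generations below $h$. Consider an isomorphism from $Q$ to
$\mathcal P$. It places $D\setminus\{x\}$ outside $\mathcal P'$, in one
of at most $n^{j-1}$ ways. Each of the at most $2j$ parents of $D$
outside $D$ is an ancestor of some extant $x'\neq x$. Its image is one
of the at most $2^h$ ancestors of $x'$ in the same generation of
$\mathcal P'$. So the conditional probability that $\mathcal P\cong Q$
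is at most
\[
n^{j-1}(2^h)^{2j}(2/n)^{2j}\leq n^{-1}(4^{h+1}/n)^k.
\]
Summing over outputs and over $x$ gives \eqref{eq-private}.

\emph{Step 2: finding private ancestors.} Fix $\delta\in(0,1/4]$ and a
set $Y\subset X_0$ of size $\lfloor n^{1-\delta}\rfloor$. Expose the
whole ancestry of $X_0\setminus Y$. Then take the members of $Y$ in
turn, and expose their ancestries as far as generation $h$. The
vertices first met during the turn of $x$, including $x$, form its
\emph{fresh set}. The turns involve at most $2^{h+1}|Y|=o(n)$ choices.
By Lemma~\ref{lem-reg} with $C=Y$, we may assume that at every stage a
proportion $\gamma_t+o(1)$ of each sex of $X_t$ has been met, uniformly
for $1\leq t\leq h$.

By a \emph{tree} we mean a rooted binary tree in which each vertex has
a father slot and a mother slot, each either filled by another vertex
or empty. Let $T$ be a tree with $k$ vertices on at most $h$ levels. It
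has $k-1$ filled slots and $k+1$ empty ones. Say that $x$ \emph{has
shape $T$} if its filled slots receive distinct vertices not met
before, and its empty slots receive vertices met before the turn of
$x$. Given the past, the probability of this is a product over the
slots. A slot pointing to generation $t$ contributes $1-\gamma_t+o(1)$
if filled, and $\gamma_t+o(1)$ if empty. Each factor is at least
$1/10$. Different shapes are mutually exclusive.

Suppose that some family of such trees has total conditional
probability at least $n^{-1+2\delta}$ at every turn. Then with high
probability some $x\in Y$ has a shape in the family. Take the first
such $x$. Each later choice hits its fresh set with probability at most
$2k/n$, and $2^{h+1}|Y|k/n\to0$. So with high probability no later
choice does. The fresh set is then exactly $D_{\mathcal P}(\{x\})$, and
$E_x$ occurs. By \eqref{eq-private}, the probability of success tends
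to $0$ whenever $L\leq(1-\varepsilon')k\log n$ for a fixed
$\varepsilon'>0$.

\emph{Step 3: the families.} For (b), take $\delta=1/4$ and the
complete tree with $h$ levels, so that $k=2^h-1$. Its probability is at
least $10^{-2^{h+1}}\geq n^{-1/2}$, as required.

For (a), take $\delta<\min\{\varepsilon/3,1/4\}$ and a small $\eta>0$.
The trees with $j$ vertices are counted by the Catalan numbers, so we
can fix $j$ for which there are at least $(4-\eta)^{j+1}$ of them. Put
\[
u=\Bigl\lfloor\frac{(1-3\delta)\ln n}{\theta(j+1)}\Bigr\rfloor.
\]
Fix a tree with $u-1$ vertices on at most $\lceil\log u\rceil$ levels,
and attach an arbitrary tree with $j$ vertices at each of its $u$ empty
slots. This gives at least $(4-\eta)^{k+1}$ trees with $k=u(j+1)-1$
vertices. They have at most $h=\lceil\log u\rceil+j$ levels, and
$h\leq d$ for large $n$.

Since $\gamma_t\to\gamma$, all but a bounded number of slots contribute
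at least $1-\gamma-\eta$ if filled, and $\gamma-\eta$ if empty. The
total probability is therefore at least a positive constant times
\[
\bigl((4-\eta)(1-\gamma-\eta)(\gamma-\eta)\bigr)^{k+1}.
\]
This exceeds $n^{-1+2\delta}$ if $\eta$ is small enough. As
$k=(1-3\delta-o(1))(\ln n)/\theta$, case (a) follows.
\end{proof}

\subsection{A positive result}

We next show that no set of individuals is a substantially worse
bottleneck than the two just found.

\begin{prop}\label{prop-load}
Assume \eqref{eq-depth} and $d\to\infty$. For each fixed
$\varepsilon>0$, with high probability
$\kappa(\mathcal P)\leq(1+\varepsilon)\kappa^*$.
\end{prop}

\begin{proof}
Let $\ell=\ln d$, and let $\eta>0$ be small in terms of $\varepsilon$.
We bound $|D_{\mathcal P}(C)|/|C|$ in three ranges of $|C|$.

\emph{Large sets: $|C|\geq(\rho-\eta)n$.} By \eqref{eq-A}, the ratio is
at most $(\gamma+o(1))d/(\rho-\eta)\leq(1+\varepsilon)\kappa^*$.

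\emph{Intermediate sets: $n/\ell^2\leq|C|<(\rho-\eta)n$.} By
Theorem~\ref{thm-flow}, with high probability there are at least
$(\rho-\eta/2)n$ disjoint paths from $X_d$ to $X_0$. At least $\eta n/2$
of them avoid $C$, so $b_t\geq\beta=\eta/2$ for all $t$.

There are at most $(e(d+1))^n\leq e^{2n\ell}$ sets of size at most $n$.
With $\xi=\ell^{-3}$ and $J=\lceil\ell^8\rceil$, the bound in
Lemma~\ref{lem-reg}(i) is at most $e^{-n\ell^2/20}$. So with high
probability every such set has fewer than $J$ generations that are
$\xi$-irregular.

Put $y_t=(\gamma-b_t)_+$ and $\tau=(\gamma-g(\beta))/(\gamma-\beta)<1$.
Since $g$ is concave and increasing, $\gamma-g(b_t)\leq\tau y_t$. Hence
\[
y_{t+1}\leq\tau y_t+\xi+|C\cap X_{t+1}|/n+I_t,
\]
where $I_t$ indicates that $t$ is irregular. Summing gives
\[
(1-\tau)\sum_t y_t\leq2+\xi d+J=O(d/\ell^3).
\]
By \eqref{eq-A}, $|A\setminus B(C)|=O(nd/\ell^3)$. The ratio is
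therefore $O(d/\ell)=o(\kappa^*)$.

\emph{Small sets: $|C|<n/\ell^2$.} Put $p=1-\gamma+\eta<1/2$. Call $C$
\emph{harmless} if $B(C)$ contains a proportion at least $1-p$ of each
sex in each of $X_1,\ldots,X_d$. There are at most
$(e(d+1)\ell^2)^{n/\ell^2}\leq e^{2n/\ell}$ small sets.
Lemma~\ref{lem-reg} with $\xi=\ell^{-1/4}$ and $J=1$ shows that, with
high probability, all of them are harmless.

Fix a set $C$ of $c$ individuals, and condition on $B(C)$ and on the
choices of its members. The choices of all other individuals remain
independent and uniform. Let $W$ be the set reached from $C$ by
repeatedly moving to a parent outside $B(C)$, including $C$ itself.
Then $A\setminus B(C)\subseteq W$. Indeed, a path from a vertex of
$A\setminus B(C)$ to $X_0$ meets $C$, and cannot enter $B(C)$ before it
first does so.

Suppose that $C$ is harmless, and explore $W$ one vertex at a time.
Each choice of parent finds a new vertex with conditional probability
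at most $p$. If $|W|>s\geq c$, then the at most $2s$ choices of the
first $s$ vertices find more than $s-c$ new vertices. With
$w=(1-p)/p\in(1,4)$, Markov's inequality bounds the probability of this
by
\[
(1-p+pw)^{2s}w^{c-s}\leq4^c\bigl(4p(1-p)\bigr)^s.
\]
Take $s=c\lceil(1+\varepsilon/2)(\ln n)/\theta\rceil$. For small $\eta$
the bound is at most $4^cn^{-(1+\varepsilon/4)c}$. Summing over all $C$
gives at most
\[
\sum_{c\geq1}\bigl(4(d+1)n^{-\varepsilon/4}\bigr)^c=o(1).
\]
So with high probability the ratio is at most
$(1+\varepsilon)(\ln n)/\theta$ for every small set.
\end{proof}

\section{A process on short sequences that allows reconstruction}
\label{sec-hash}

As in Example~1 of \cite{ts}, each child combines its parents' states
with a new symbol. We compress the combination to a fixed length by a
hash function. We show that about $\kappa\log n$ bits are then enough
for a pedigree of load $\kappa$, when the new symbols are short.

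\subsection{The process and the rule}

Fix a real number $\kappa\geq1$ and an integer $q\geq2$, and put
\[
M=\bigl\lceil4n^2dq\,(8nq)^\kappa\bigr\rceil,\qquad
S=\{0,\ldots,d\}\times[M].
\]
Let $H$ be a table assigning a value in $[M]$ to each \emph{input}
$(t,\{y,y'\},i)$, where $0\leq t<d$, $y,y'\in[M]$ and $i\in[q]$. The
process is as follows.
\begin{enumerate}
\item A founder receives the state $(d,y)$, with $y$ uniform in
$[n^2q]$.
\item A child of parents in states $(t+1,y)$ and $(t+1,y')$ draws a
uniform \emph{tag} $i\in[q]$, and receives the state
$(t,H(t,\{y,y'\},i))$.
\end{enumerate}
No other pairs of parental states occur. For each fixed $H$ this is a
symmetric Markov process.

A \emph{candidate} is an ancestral simple pedigree on $X_0$ of depth
$d$, with at most $n$ vertices in each generation and load at most
$\kappa$, together with an assignment of distinct states to its
vertices. The assignment must be one that the process can produce, and
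must agree with the observed states on $X_0$. The rule outputs a
candidate if there is one.

\begin{thm}\label{thm-hash}
Let $P$ be a random ancestral simple pedigree on $X_0$ of depth $d$,
with at most $n$ vertices in each generation and with any distribution.
Let $\sigma$ be the expected number of pairs of vertices having the
same two parents. For some fixed table $H$, the rule fails with
probability at most
\[
\pp(\kappa(P)>\kappa)+\frac{\sigma+3}{q}.
\]
The process has length $\kappa\log(8nq)+O(\log(ndq))$.
\end{thm}

We choose the entries of $H$ independently and uniformly, and prove the
bound on average over $H$. Some fixed table then satisfies it. The
bound follows from two lemmas.

\begin{lem}\label{lem-distinct}
The vertices of $P$ receive distinct states, except with probability at
most $(\sigma+1)/q$.
\end{lem}

\begin{proof}
Two founders share a state with probability at most $1/(2q)$. Two full
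siblings share a tag with probability at most $\sigma/q$. If full
siblings have distinct tags and generation $t+1$ has distinct states,
then the inputs used in generation $t$ are distinct, and their values
are independent and uniform. Collisions among these values add at most
$dn^2/(2M)\leq1/(2q)$ in total.
\end{proof}

Now condition on $P$, the founders' states, the tags, and the entries
of $H$ consulted while running the process. Call these entries
\emph{used}. The other entries remain independent and uniform. Suppose
that the states in $P$ are distinct. If $\kappa(P)\leq\kappa$, then $P$
is a candidate.

\begin{lem}\label{lem-unique}
Under this conditioning, the probability that some candidate is not
isomorphic to $P$ is at most $2/q$.
\end{lem}

\begin{proof}
Let $Q$ be such a candidate, and fix tags that produce its states.
Identify each vertex of $P$ and of $Q$ with its state. Let $F$ be the
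set of vertices of $Q$ that are not in $P$. Let $C$ be the set of
non-founders common to $P$ and $Q$ whose pairs of parents differ in the
two pedigrees.

If $C$ were empty, induction from $X_0$ would give $Q=P$, since both
are ancestral. So $c=|C|\geq1$. On any path in $Q$ from a vertex of $F$
to $X_0$, the first vertex belonging to $P$ has a parent in $F$, and so
lies in $C$. Therefore $C\cup F\subseteq D_Q(C)$, and
\begin{equation}\label{eq-size}
j=|C|+|F|\leq\kappa c.
\end{equation}

The inputs of the non-founders of $C\cup F$ in $Q$ are distinct,
because their states are distinct. None of these inputs is used. For a
used input produces the state of the vertex of $P$ that used it, and
that vertex would then have the same parents in $Q$ as in $P$.

We describe $C\cup F$ by a \emph{scheme}, which omits the states of the
non-founders of $F$. Starting from $C$, search $C\cup F$ breadth first,
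examining the two parent slots of each non-founder. Call a slot
\emph{new} if it holds a vertex of $F$ not seen before, and \emph{old}
otherwise. Every vertex of $F$ is reached. If $F$ contains $f$
founders, there are $2(j-f)$ slots, of which $j-c$ are new and $j+c-2f$
are old. The scheme records:
\begin{enumerate}
\item the set $C$, with at most $(nd)^c$ possibilities;
\item which slots are new, with at most $4^j$ possibilities (this
determines $f$ and the generation of each vertex of $F$);
\item the occupant of each old slot, which is a vertex of $P$ or an
earlier vertex of $F$ in a known generation, with at most $2n$
possibilities each;
\item the $j-f$ tags, and the states of the $f$ founders of $F$.
\end{enumerate}
For given $c$ and $j$, the number of schemes is at most
\[
(nd)^c\,4^j\,(2n)^{j+c-2f}\,q^{j-f}(n^2q)^f
\leq(2n^2d)^c(8nq)^j,
\]
where the right side bounds the count for every value of $f$ allowed by
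the second item.

Given a scheme, we can consult $H$ from the oldest generation to the
youngest. This computes the states of $F$, and a value for each vertex
of $C$. If the scheme comes from a candidate, then all the inputs
consulted are distinct and unused, and the $c$ values agree with the
known states of $C$. For a fixed scheme, this event has probability at
most $M^{-c}$. Summing over $c$, and over $j$ satisfying
\eqref{eq-size}, gives at most
\[
\sum_{c\geq1}2\Bigl(\frac{2n^2d\,(8nq)^\kappa}{M}\Bigr)^c
\leq\sum_{c\geq1}2(2q)^{-c}\leq\frac2q.\qedhere
\]
\end{proof}

This proves Theorem~\ref{thm-hash}.

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
In the Wright--Fisher population,
$\sigma\leq d\binom n2(2/n)^2\leq2d$. Apply Theorem~\ref{thm-hash} with
$\kappa=(1+\varepsilon/2)\kappa^*$ and $q=d\lceil\ln n\rceil$. By
Proposition~\ref{prop-load}, the probability of failure tends to $0$.
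Since $\log q=o(\log n)$ and $\kappa^*\to\infty$, the length is
$(1+\varepsilon/2+o(1))\kappa^*\log n$.
\end{proof}

The same results give the order of the threshold for shallow pedigrees
as well.

\begin{cor}
There are absolute constants $c_1,c_2>0$ with the following property.
Suppose that $d\geq1$ and $\ln d=o(\ln n)$, and put
\[
\Lambda=(d+\min\{2^d,\log n\})\log n.
\]
With high probability, every process of length at most $c_1\Lambda$
fails to allow reconstruction of $\mathcal P$, while some symmetric
Markov process of length at most $c_2\Lambda$ allows it.
\end{cor}

\begin{proof}
By passing to subsequences, we may assume that $d$ is constant or tends
to infinity. The lower bound follows from
Proposition~\ref{prop-local}(b), together with
Proposition~\ref{prop-deep} in the second case. For the upper bound,
$\kappa(\mathcal P)\leq2^{d+1}$ always holds, since every vertex of
$D_{\mathcal P}(C)$ has a path to $C$. In the second case we also have
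$\kappa(\mathcal P)\leq2\kappa^*$ with high probability. Now apply
Theorem~\ref{thm-hash} with $q=n$.
\end{proof}

\begin{rem}
The lower bounds apply to every model of mutation and recombination on
sequences of the stated length. The process attaining them is
artificial, and its states are transmitted and observed without error.
Its table is very large and the rule is an exhaustive search. We do not
know whether the threshold can be reached in polynomial time. Nor have
we determined the leading constant when $d\leq\log\log n+O(1)$, or when
$d$ is a power of $n$.
\end{rem}

\subsection{Example}\label{sec-example}

We finish by evaluating \eqref{eq-rho} on a sequence with $R=7$.

\begin{center}
\begin{tabular}{c|c|c|c}
$t$ & $m_t$ & $a_t$ & $a_{t-1}(1-m_t)^2$\\ \hline
1 & 1    & 0.8647 & 0\\
2 & 1    & 0.8226 & 0\\
3 & 0.99 & 0.8038 & 0.0001\\
4 & 0.95 & 0.7829 & 0.0020\\
5 & 0.88 & 0.7479 & 0.0113\\
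6 & 0.73 & 0.6644 & 0.0545\\
7 & 0.45 & 0.4501 & 0.2010
\end{tabular}
\end{center}

Adding $a_7$ to the last column gives $0.7190$ to four places. Hence
$1/2\leq\rho<0.72$ and $\gamma/\rho>1.1$. So although about $80\%$ of a
distant generation have living descendants, fewer than $72\%$ can be
joined to the present by disjoint lines of descent.

An interior minimiser in \eqref{eq-rho} satisfies $m_R=a_R$ and
$1-m_t=(1-a_t)(1-m_{t+1}^2)$ for $t<R$. Solving these equations
numerically for large $R$ suggests that $\rho\approx0.718$. We have not
certified this value, and no proof above uses it. With this value, the
threshold in Theorem~\ref{thm-main} is about
\[
\max\{1.11\,d,\ 2.30\ln n\}\,\log n
\]
bits, and the two bottlenecks exchange roles near $d=2.07\ln n$. Beyond
that depth the threshold is about $0.555\,d\log n$ nucleotides, which
may be compared with the counting bound $0.5\,d\log n$ of \cite{ts}.

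\end{document}
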